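# Identification and Minimax Estimation of Loading Paths in Time-Varying Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local principal components recover the loadings of a time-varying factor model only up to a transformation that changes with the date. We determine when this ambiguity can be removed, and at what statistical cost. If the factors have stable second moments, the whole loading path is identified up to one constant matrix exactly when an index $\delta$ of these moments is positive. For matrix factors this holds for almost every contemporaneous covariance. Vector factors need one lag in addition. For $\beta$-smooth loadings, $\beta\ge1$, and $T$ observations of size $p\times q$, the minimax uniform error is of order
$$\min\Big\{1,\ \Big(\frac{\log(e+\delta^2T)}{1+\delta^2T}\Big)^{\beta/(2\beta+1)}+\frac1{\delta pq}\Big\}.$$
The rate is attained without knowing $\delta$ by solving $O(\log T)$ convex programs, and eigenvalues may cross freely. For fixed $\delta>0$ and $\sqrt T/(pq)\to0$, the estimated factors can be treated as observed in root-$T$ inference on their autocovariances.

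## 1 Introduction

Trade flows between countries and characteristics of firms are often recorded as one matrix per period over several decades. Matrix factor models summarize such data by a small factor matrix and two loading matrices (Wang, Liu and Chen 2019; Chen and Fan 2023). Chen, Chen, Bolivar and Chen (2024) let the loadings change smoothly, as Motta, Hafner and von Sachs (2011) and Su and Wang (2017) had done for vectors. They estimate the model by local principal component analysis (PCA) and read the factors as flows between latent trading hubs.

The questions asked of such a model compare different dates. Has a country's loading on a hub increased? How persistent is the flow between two hubs? Local PCA does not answer them, because its limit involves an unknown transformation that differs from one date to the next.

Two remedies are in use. Cheung (2024) and Liu, Cai and Su (2025) impose identifying restrictions on vector models under which the transformation disappears asymptotically. Chen et al. (2024), building on Motta, Wu and Pourahmadi (2023), correct signs and order switches to obtain smooth eigenvector paths. Smooth eigenvectors need not follow the loadings, however. They can rotate while the loadings stay constant (Section 5).

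In this paper we give the necessary and sufficient condition under which stable second moments of the factors identify the loading path, with no normalizing restriction on the loadings. We then find the minimax rate for estimating the path, uniformly from strong identification down to none, and construct an estimator that attains it. Finally, we extend to factor autocovariances under time-varying loadings the principle of Bai and Ng (2006) that estimated factors may be treated as observed. The vector model is a special case throughout.

The identification argument is related to identification through heteroskedasticity (Rigobon 2003), with the columns of the factor matrix acting as regimes, and to second-order source separation (Belouchrani et al. 1997). Yeredor (2003) extended the latter to linearly changing mixtures. Hoff, McCormack and Zhang (2023) study the non-separable part of a matrix covariance, and Ye and Yau (2026) characterize identification for constant loadings and diagonal factor matrices. Our main technical step is Lemma 5. It bounds the error from linearizing the problem by a small multiple of the residuals themselves, however weak identification is. Both the optimal rate and the convergence of the algorithm follow from it.

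Section 2 sets out the model, Section 3 the estimator and Section 4 the theory. Section 5 compares loading paths with eigenvector paths, and Section 6 concludes. Proofs are in the Appendix.

## 2 Matrix Factor Models with Time-Varying Loadings and Stable Factors

We observe $p\times q$ matrices
$$\mathbf Y_t=\mathbf R(t/T)\,\mathbf F_t\,\mathbf C(t/T)^\top+\mathbf E_t,\qquad t=1,\dots,T.$$
The factor $\mathbf F_t$ is $k\times r$, with $k,r$ fixed and known, and the loadings are non-random functions on $[0,1]$. The vector model has $q=r=1$. Put $d=kr$ and
$$y_t=\frac{\operatorname{vec}\mathbf Y_t}{\sqrt{pq}},\quad f_t=\operatorname{vec}\mathbf F_t,\quad e_t=\frac{\operatorname{vec}\mathbf E_t}{\sqrt{pq}},\quad \Xi(u)=\frac{\mathbf C(u)\otimes\mathbf R(u)}{\sqrt{pq}},$$
so that $y_t=\Xi(t/T)f_t+e_t$. We call $\Xi$ the *loading path*.

Fix a number of lags $m\ge0$. The factors are *stable* if $\mathbb Ef_tf_{t-l}^\top=\Gamma_l$ does not depend on $t$ for $l\le m$. A small drift will be allowed below. The tuple $\Gamma=(\Gamma_0,\dots,\Gamma_m)$ is unknown.

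For a tuple $X$ and a matrix $g$, write $g\cdot X=(gX_lg^\top)_{l}$. Up to small errors, the second moments of the data near date $uT$ are
$$M(u)=\Xi(u)\cdot\Gamma .$$
We write $\|\cdot\|$ for the spectral norm, maximized over the components of a tuple, and $A^+$ for the Moore–Penrose inverse.

The transformations that respect the matrix structure, and their generators, are
$$\mathcal G=\{B\otimes A:\ A\in GL_k,\ B\in GL_r\},\qquad \mathfrak g=\{I_r\otimes A+B\otimes I_k:\ A\in\mathbb R^{k\times k},\ B\in\mathbb R^{r\times r}\}.$$
A constant $H\in\mathcal G$ can always be moved between loadings and factors. We therefore measure the error of an estimator $\check\Xi$ by
$$\mathcal D(\check\Xi,\Xi)=\inf_{H\in\mathcal G}\ \sup_{u\in[0,1]}\|\check\Xi(u)H-\Xi(u)\| .$$
The same $H$ must serve at every date. The path $\Xi$ determines $\mathbf R$ and $\mathbf C$ up to a scalar function passed from one to the other, which has no effect on the factors.

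For $\xi\in\mathfrak g$ let $\mathcal A_\xi X=(\xi X_l+X_l\xi^\top)_l$. The *identification strength* is
$$\delta=\delta(\Gamma)=\min_{\xi\in\mathfrak g,\ \|\xi\|=1}\|\mathcal A_\xi\Gamma\| .$$
It vanishes exactly when a one-parameter subgroup of $\mathcal G$ leaves $\Gamma$ unchanged.

## 3 Estimation

Fix $\beta\ge1$, and let $n$ be the largest integer strictly below $\beta$. For a function $D$ on $[0,1]$ put
$$\|D\|_\beta=\max_{0\le j\le n}\sup_u\|D^{(j)}(u)\|+\sup_{u\ne v}\frac{\|D^{(n)}(u)-D^{(n)}(v)\|}{|u-v|^{\beta-n}}.$$
On a subinterval $J$, the same norm after rescaling $J$ to $[0,1]$ is denoted by $\|D\|_J$.

A number $b\in[0,1]$ describes the bias of the second moments (Assumption 2). Its leading value is $1/(pq)$. Define
$$\psi(x)=\Big(\frac{\log(e+x)}{1+x}\Big)^{\beta/(2\beta+1)},\qquad \omega(\ell)=\sqrt{\frac{\ell\log(e/\ell)}T}+T^{-2/3}+b\ell .$$
Residuals are measured in a multiscale norm of the kind used by Nemirovski (1985) and Dümbgen and Spokoiny (2001):
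$$[D]_J=\sup_{\mathcal I\subset J}\frac{\|\int_{\mathcal I}D\|}{\omega(|\mathcal I|)},\qquad \Delta_J(D)=[D-\bar D]_J .$$
Here $\mathcal I$ ranges over intervals and $\bar D$ is the average of $D$ over $J$. The data enter through the step function $Z(u)=(y_ty_{t-l}^\top)_{l=0}^m$ with $t=\lceil Tu\rceil$, set to zero when $t\le m$.

**Step 1 (local PCA).** Let $\varphi$ be a $C^\infty$ density with compact support in $(0,1)$, and let $\pi_0,\dots,\pi_n$ be its orthonormal polynomials. Define the smoother
$$(\mathcal K_hD)(u)=\int_0^1\kappa(u,x)D(u+h(x-u))\,dx,\qquad \kappa(u,x)=\varphi(x)\sum_{i=0}^n\pi_i(u)\pi_i(x).$$
Set $\varepsilon_T=\max\{\psi(T),b\}$ and $h_T=\varepsilon_T^{1/\beta}$. Let $\widehat M=\mathcal K_{h_T}Z_0$, where $Z_0$ is the lag-zero component of $Z$.

Reshape the $d$ leading eigenvectors of $\widehat M(u)$ into $p\times q$ matrices $O_i$. Let $\widehat P_R(u)$ project on the $k$ leading eigenvectors of $\sum_iO_iO_i^\top$, and $\widehat P_C(u)$ on the $r$ leading eigenvectors of $\sum_iO_i^\top O_i$. Put $\widehat P=\widehat P_C\otimes\widehat P_R$. Only projectors are kept, so signs and orderings do not matter.

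**Step 2 (making the factor moments constant).** Fix a small $s>0$ and cut $[0,1]$ into a fixed number $N$ of equal pieces. On a piece $J=[a,a+1/N]$, let $Q$ be the Kronecker product of orthonormal bases for the ranges of $\widehat P_C(a)$ and $\widehat P_R(a)$. Put $W(u)=Q^\top\widehat P(u)$ and $g_0(u)=I$.

Given $g_j$, form $S_j=(g_jW)\cdot Z$ and let $\eta_j$ solve
$$\min_{\eta:J\to\mathfrak g}\ \Delta_J(S_j+\mathcal A_\eta S_j)\quad\text{subject to}\quad\int_J\eta=0,\quad \|g_j-I+\eta-\eta(a)\|_J\le2s. \tag{3.1}$$
Then update
$$g_{j+1}(u)=e^{-\eta_j(a)}e^{\eta_j(u)}g_j(u).$$
Stop at $j_T=\lceil\log_2T\rceil$ and put $\widehat\Xi_J=(g_{j_T}W)^+$. Problem (3.1) is convex and involves only $d\times d$ matrices.

**Step 3 (joining the pieces).** On the first piece let $\widehat\Xi=\widehat\Xi_J$, and let $\widehat\Gamma$ be the average of $S_{j_T}$. On each later piece let $\widehat\Xi(u)=\widehat\Xi_J(u)Q^\top\widehat\Xi(a)$, with $\widehat\Xi(a)$ taken from the preceding piece. The estimated factors are $\widehat f_t=\widehat\Xi(t/T)^+y_t$.

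Every $\widehat\Xi(u)$ is a Kronecker product, so it supplies row and column loadings. Ties are broken by any measurable rule.

## 4 Theory

The constants $K\ge2$ and $\vartheta\in(0,1)$ are fixed, as are $k,r,m,\beta$. The model may otherwise change with $T$, including $p,q,b$ and $\Gamma$.

**Assumption 1 (Weak dependence).** There are independent random elements $\zeta_t$ such that $w_t=(f_t^\top,e_t^\top)^\top$ is a function of $\zeta_t,\zeta_{t-1},\dots$. For all $t$ and $j\ge0$,
$$\mathbb E\|w_t\|^8\le K^8,\qquad \mathbb E\|w_t-\mathbb E(w_t\mid\zeta_{t-j},\dots,\zeta_t)\|^8\le(K\vartheta^j)^8 .$$

**Assumption 2 (Factors and noise).**

(a) $\|\Gamma\|\le K$, $\Gamma_0\succeq I/K$, and $\|\mathbb Ef_tf_{t-l}^\top-\Gamma_l\|\le Kb$ for $0\le l\le m$ and $l<t\le T$.

(b) $\mathbb Ee_tf_{t'}^\top=0$ and $\|\mathbb Ee_te_t^\top\|\le Kb$ for all $t,t'$.

**Assumption 3 (Loadings).** The functions $\mathbf R/\sqrt p$ and $\mathbf C/\sqrt q$ have $\|\cdot\|_\beta$-norm at most $K$. At every $u$ they have full column rank and singular values at least $1/K$.

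Assumption 1 is near-epoch dependence. Assumption 2 holds with $b=1/(pq)$ when the factors are stationary and the second moment matrix of $\operatorname{vec}\mathbf E_t$ has bounded eigenvalues. The noise may be heteroskedastic and correlated over rows, columns and time. A larger $b$ allows stronger noise correlation or more drift in the factor moments. Assumption 3 makes the factors pervasive. Distinct eigenvalues are not assumed.

**Theorem 1 (Identification).** *Consider pairs $(\Xi,\Gamma)$ in which $\Xi$ is a continuous loading path of full column rank and $\Gamma_0$ is positive definite.*

*(i) The function $M=\Xi\cdot\Gamma$ determines $\Xi$ among such pairs, up to a constant $H\in\mathcal G$, if and only if $\delta(\Gamma)>0$.*

*(ii) Let $m=0$. If $d>1$ and $\Gamma_0$ is separable, that is $\Gamma_0=\Sigma_C\otimes\Sigma_R$, then $\delta=0$. If $\Gamma_0$ is diagonal with entries $\sigma_{ij}=\mathbb EF_{t,ij}^2$, then $\delta>0$ if and only if no two rows and no two columns of $(\sigma_{ij})$ are proportional.*

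*(iii) If $\min(k,r)\ge2$ or $m\ge1$, then $\delta(\Gamma)>0$ for Lebesgue-almost every $\Gamma$.*

In a vector model every covariance is separable, so contemporaneous moments never identify the path when there are several factors. In a matrix model they almost always do, even for independent Gaussian factors. Identification is weak near separability. For example, $\Gamma_0=\operatorname{diag}(1,1,1,1+\epsilon)$ with $k=r=2$ has $\delta$ of order $\epsilon$.

Define
$$\rho_T=\min\{1,\ \psi(\delta^2T)+b/\delta\},\qquad\text{with }\rho_T=1\text{ if }\delta=0 .$$

**Theorem 2 (Convergence rate).** *There is $s_0>0$, and for each $s\in(0,s_0]$ an $N_0$, depending only on the fixed constants and $\varphi$, with the following property. Fix such an $s$ and $N\ge N_0$. Along any sequence of models satisfying Assumptions 1–3 with $T\to\infty$ and $b\to0$, there is a random $H\in\mathcal G$ with $\|H\|+\|H^{-1}\|=O_p(1)$ such that*
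$$\sup_{u\in[0,1]}\|\widehat\Xi(u)H-\Xi(u)\|=O_p(\rho_T),\qquad \|\widehat\Gamma-H\cdot\Gamma\|=O_p(T^{-1/2}+b).$$

The sequence is arbitrary, so the bounds are uniform over the class. The second bound holds even when $\delta=0$. Inverting a local estimate of $M(u)$ date by date would lead to the larger bound $\psi(T)/\delta$. For $\beta=2$, that bound is useless once $\delta\le T^{-2/5}$, whereas $\psi(\delta^2T)\to0$ whenever $\delta\sqrt T\to\infty$.

Let $\mathbb T(\Gamma)$ be the block Toeplitz matrix $(\Gamma_{j-i})_{i,j=0}^m$, with $\Gamma_{-l}=\Gamma_l^\top$.

**Theorem 3 (Optimality).** *Fix $K_0\ge1$. Let $K$ be large enough, and $\vartheta$ close enough to one, given $K_0,k,r,m$. There is $c>0$ such that, for every $\Gamma$ with $K_0^{-1}I\preceq\mathbb T(\Gamma)\preceq K_0I$ and all $T>m$, $p\ge k$, $q\ge r$ and $b\in[0,1]$,*
$$\inf_{\check\Xi}\ \sup\ \mathbb P\{\mathcal D(\check\Xi,\Xi)\ge c\rho_T\}\ge\tfrac12 .$$
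*The supremum is over the models satisfying Assumptions 1–3 with this $\Gamma$. The bound holds even if $\Gamma$ and the loading spaces are known. If $m=0$ or $b\le T^{-1/2}$, it also holds with the factors restricted to be exactly stationary.*

Thus $\rho_T$ is the minimax rate at each such $\Gamma$. With $b=1/(pq)$, **the loading path is uniformly consistently estimable if and only if $\delta\min(\sqrt T,pq)\to\infty$.**

At their recommended bandwidth, Chen et al. (2024) bound the error of the row loading *space* by a term of order $(qT)^{-2/5}+1/p$. For the loading *path*, Theorem 3 rules out any gain from the cross-section once $pq\ge\sqrt T$.

**Theorem 4 (Factors and their dynamics).** *In the setting of Theorem 2, $\widehat f_t-Hf_t=O_p(\rho_T+\sqrt b)$ for each $t$. If also $\sqrt T(\rho_T^2+b)\to0$, there is $H_*\in\mathcal G$ with $H_*-H=O_p(\rho_T)$ such that*
$$\frac1T\sum_{t>l}\widehat f_t\widehat f_{t-l}^\top=H_*\Big(\frac1T\sum_{t>l}f_tf_{t-l}^\top\Big)H_*^\top+o_p(T^{-1/2}).$$
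*This holds with the same $H_*$ for all $l\le m$, and for any further fixed lag at which the moment condition in Assumption 2(a) holds.*

For fixed $\delta>0$ and $b=1/(pq)$, the requirement is just $\sqrt T/(pq)\to0$. This is the condition of Bai and Ng (2006) for constant loadings. For example, simple roots of a Yule–Walker autoregression fitted to $\widehat f_t$ have the same limiting distribution as those computed from $f_t$, provided the population Yule–Walker system is nonsingular.

## 5 Smooth Eigenvectors and Loading Functions

Let $k=r=2$, and let the $\mathbf F_t$ be i.i.d. centered Gaussian with independent columns of covariances
$$\Sigma_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Take $\mathbf R(u)=\sqrt p\,U$ and $\mathbf C(u)=\sqrt q\,V\operatorname{diag}(1,\sqrt{1+u})$, where $U$ and $V$ have orthonormal columns. The signal part of the row scatter matrix $\mathbb E\mathbf Y_t\mathbf Y_t^\top/(pq)$ at $u=t/T$ is
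$$U\{\Sigma_1+(1+u)\Sigma_2\}U^\top .$$
Its two nonzero eigenvalues never meet. Its leading eigenvector makes the angle $\frac12\arctan(2+2u)$ with the first column of $U$. Eigenvector tracking therefore reports changing row loadings, even without sampling error, although they are constant. No global rotation removes this movement.

Yet $\delta>0$ with $m=0$. Indeed, suppose $\mathcal A_\xi\Gamma=0$ for $\xi=I\otimes A+B\otimes I$. The off-diagonal block gives $B_{12}\Sigma_2+B_{21}\Sigma_1=0$, so $B$ is diagonal. The diagonal blocks give $A+B_{jj}I=c_j\Omega\Sigma_j^{-1}$, where $\Omega$ is a fixed nonzero skew matrix. Taking traces shows $B_{11}=B_{22}$. Hence $c_1\Sigma_1^{-1}=c_2\Sigma_2^{-1}$, so $c_1=c_2=0$ and $\xi=0$. By Theorem 2, $\widehat\Xi$ recovers the true path in this example.

## 6 Conclusion

The date-specific ambiguity of local PCA can be removed using second moments exactly when those moments have no continuous symmetry. The matrix structure almost always ensures this. The effective sample size for the loading path is $\delta^2T$, while the factor moments are estimable up to a constant transformation at a rate free of $\delta$.

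The results are theoretical. The estimator takes $k,r,\beta$ and the order of $b$ as given, and we have not studied the choice of $s$ and $N$ in finite samples. The lower bound uses Gaussian factors, so higher moments may help in non-Gaussian submodels.

## Appendix: Proofs

The letters $C,c$ denote positive constants depending only on the fixed constants and $\varphi$. Bounds on $\|\cdot\|_\beta$ pass to products, Kronecker products and uniformly bounded inverses, whatever the dimensions. Also $\|DD'\|_J\le C\|D\|_J\|D'\|_J$, so power series may be expanded in this norm.

The group $\mathcal G$ is closed in $GL_d$ and has Lie algebra $\mathfrak g$. Hence $\log g\in\mathfrak g$ whenever $g\in\mathcal G$ and $\|g-I\|\le c$. Since $e^\xi\cdot X=\exp(\mathcal A_\xi)X$,
$$e^\xi\cdot X-X=\Phi_\xi\mathcal A_\xi X,\qquad \Phi_\xi=\int_0^1\exp(x\mathcal A_\xi)\,dx. \tag{A.1}$$

The function $\omega$ is increasing and $\omega(\ell)/\ell$ is decreasing. Integration by parts gives, for any Lipschitz family of linear maps $\mathcal T(u)$,
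$$[\mathcal TD]_J\le\big(\sup\|\mathcal T\|+|J|\operatorname{Lip}\mathcal T\big)[D]_J. \tag{A.2}$$
Moreover $[\bar D]_J\le[D]_J$. So $\Delta_J$ is a seminorm with $\Delta_J(D)\le2[D-X]_J$ for every constant $X$.

If $1\le x\le CT$ and $h=\psi(x)^{1/\beta}$, then
$$\omega(h)/h\le C\sqrt{x/T}\,\psi(x)+b. \tag{A.3}$$
Indeed, $\log(e/h)\le2\log(e+x)=2(1+x)h^{2\beta+1}$. Also $h\ge cT^{-1/3}$, which gives $T^{-2/3}\le C\sqrt{h/T}$.

### A.1 Proof of Theorem 1

(i) Suppose $\Xi\cdot\Gamma=\Xi'\cdot\Gamma'$. The lag-zero components show that $\Xi(u)$ and $\Xi'(u)$ have the same range. So $\gamma=\Xi'^+\Xi$ is a continuous path in $\mathcal G$, with $\Xi=\Xi'\gamma$ and $\gamma\cdot\Gamma=\Gamma'$.

For $v$ near $u$, write $\gamma(u)^{-1}\gamma(v)=e^\xi$ with $\xi\in\mathfrak g$ small. Then $e^\xi\cdot\Gamma=\Gamma$ and $\Phi_\xi$ is invertible, so (A.1) gives $\mathcal A_\xi\Gamma=0$. If $\delta>0$, then $\xi=0$. Thus $\gamma$ is locally constant, hence constant.

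If $\delta=0$, take $\xi\ne0$ with $\mathcal A_\xi\Gamma=0$. The path $\Xi(u)e^{u\xi}$ gives the same $M$ and is not of the form $\Xi H$.

(ii) In the separable case with $k\ge2$, take $\xi=I\otimes\Omega\Sigma_R^{-1}$ with $\Omega\ne0$ skew. The case $r\ge2$ is symmetric.

In the diagonal case, $\mathcal A_\xi\Gamma=0$ means that $\xi=I\otimes A+B\otimes I$ has zero diagonal and
$$A_{ii'}\sigma_{i'j}+A_{i'i}\sigma_{ij}=0\ \ (i\neq i',\text{ all }j),\qquad B_{jj'}\sigma_{ij'}+B_{j'j}\sigma_{ij}=0\ \ (j\ne j',\text{ all }i).$$
A solution $\xi\neq0$ exists exactly when two rows or two columns are proportional.

(iii) The Gram determinant of the linear map $\xi\mapsto\mathcal A_\xi\Gamma$ is a polynomial in $\Gamma$, so one example with $\delta>0$ suffices. If $k,r\ge2$, take $\sigma_{ij}=i+j$ in (ii). If $m\ge1$, take $\Gamma_0=I$ and $\Gamma_1$ diagonal with distinct entries. Then $\xi$ must be skew and commute with $\Gamma_1$, so $\xi=0$. ∎

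### A.2 Auxiliary lemmas

**Lemma 1.** *For every $\ell_0\in(0,1]$, with probability at least $1-C(\ell_0+T^{-1/5})$,*
$$\Big\|\int_{\mathcal I}(Z-M)\Big\|\le C\omega(|\mathcal I|)\quad\text{for all intervals with }|\mathcal I|\le\ell_0 .$$

*Proof.* By Assumptions 2–3 and Cauchy–Schwarz, $\|\mathbb EZ(u)-M(u)\|\le C(b+1/T)$ for $u>m/T$. The mean therefore contributes at most $C(b|\mathcal I|+1/T)$.

Let $X_t$ be the value of $Z-\mathbb EZ$ at date $t$. In the rest of this proof, tuples carry the Frobenius norm. Put $X_t^{(j)}=\mathbb E(X_t\mid\zeta_{t-j},\dots,\zeta_t)$. Assumption 1 and Hölder's inequality give $\|X_t\|_{L^4}\le C$ and $\|X_t-X_t^{(j)}\|_{L^4}\le C\vartheta^j$. For $t'<t$, $X_t^{(t-t'-1)}$ is independent of $X_{t'}$. Hence
$$|\mathbb E\langle X_t,X_{t'}\rangle|\le C\vartheta^{|t-t'|}. \tag{A.4}$$

Choose $j\asymp\log T$ with $\vartheta^j\le T^{-2}$, and put $\tau=T^{3/10}$. Let $V_t$ be $X_t^{(j)}1\{\|X_t^{(j)}\|\le\tau\}$ minus its mean. That mean has norm at most $C\tau^{-3}$. By Markov's inequality, $\max_t\|X_t-V_t\|\le CT^{-9/10}$ outside an event of probability $CT^{-1/5}$. It thus suffices to treat the step function $V$ with values $V_t$.

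Group the dates into blocks of length $j+1$. The odd block sums are independent, as are the even ones. Each has norm at most $Cj\tau$. Each has second moment at most $Cj$, by (A.4) and $\|X_t-V_t\|_{L^2}\le C/\tau$.

We use the following consequence of Pinelis (1994, Theorem 3.4). For independent centered vectors in a Hilbert space, with norms at most $\mu$ and total second moment at most $v$, all partial sums have norm at most $2(\sqrt{vx}+\mu x)$ with probability at least $1-2e^{-x}$. So, with probability at least $1-4e^{-x}$, all subintervals $\mathcal I$ of a given interval of length $2\ell$ satisfy
$$\Big\|\int_{\mathcal I}V\Big\|\le C\sqrt{\ell x/T}+Cj\tau(1+x)/T .$$

Take $\ell=2^{-i}\ell_0\ge1/T$ and $x=2\log(e/\ell)$. The last term is then at most $CT^{-2/3}$. Every interval of length at most $\ell$ lies in one of at most $2/\ell$ fixed intervals of length $2\ell$. The failure probability at level $i$ is therefore at most $C\ell$, and these probabilities sum to at most $C\ell_0$. Use level $i$ for $|\mathcal I|\in(\ell/2,\ell]$. Intervals shorter than $1/T$ satisfy $\|\int_{\mathcal I}V\|\le2\tau/T$. ∎

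**Lemma 2.** *Let $0<h\le1$.*

*(a) $\|\mathcal K_hD\|_\beta\le C\|D\|_\beta$ and $\sup\|\mathcal K_hD-D\|\le Ch^\beta\|D\|_\beta$.*

*(b) If $\|\int_{\mathcal I}D\|\le h\mu$ whenever $|\mathcal I|\le h$, then $\sup\|\mathcal K_hD\|\le C\mu$ and $\|\mathcal K_hD\|_\beta\le C\mu h^{-\beta}$.*

*Proof.* For each $x$, the integrand defining $\mathcal K_hD$ has $\|\cdot\|_\beta$-norm at most $C\|D\|_\beta$. The kernel reproduces polynomials of degree $n$, so Taylor's theorem completes (a).

For (b), write $\mathcal K_hD(u)=\int\kappa_h(u,v)D(v)\,dv$ with $\kappa_h(u,v)=h^{-1}\kappa(u,u+(v-u)/h)$. This kernel is smooth and is supported, in $v$, on an interval of length $h$. It satisfies $|\partial_u^j\partial_v\kappa_h|\le Ch^{-j-2}$. Integration by parts gives $\|(\mathcal K_hD)^{(j)}\|\le C\mu h^{-j}$ for $j\le n+1$. For the Hölder quotient use $j=n$ when $|u-v|\ge h$, and $j=n+1$ otherwise. ∎

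**Lemma 3.** *Let $P=\Xi\Xi^+=P_C\otimes P_R$. On the event of Lemma 1, if $h_T\le\ell_0$ and $\varepsilon_T\le c$, then $\sup\|\widehat P-P\|\le C\varepsilon_T$ and $\|\widehat P\|_\beta\le C$.*

*Proof.* Inequality (A.3) with $x=T$ and monotonicity give $\omega(h_T)/h_T\le C\varepsilon_T$. By Lemma 2, $\sup\|\widehat M-M_0\|\le C\varepsilon_T$ and $\|\widehat M\|_\beta\le C$.

The matrix $M_0(u)$ has $d$ eigenvalues in $[K^{-5},K^5]$, and the rest are zero. The projector $\widetilde P$ on the $d$ leading eigenvectors of $\widehat M$ is therefore an integral of the resolvent over a fixed contour. It follows that $\sup\|\widetilde P-P\|\le C\varepsilon_T$ and $\|\widetilde P\|_\beta\le C$.

Consider the linear map sending $\operatorname{vec}(O)\operatorname{vec}(O')^\top$ to $OO'^\top$. It sends $\widetilde P$ to $\sum_iO_iO_i^\top$ and $P$ to $rP_R$. By the singular value decomposition, it increases the norm of a matrix by a factor of at most its rank. Differentiating $\widetilde P=\widetilde P^2$ shows inductively that the derivatives of $\widetilde P$ up to order $n$ have rank at most $C$. So $\sum_iO_iO_i^\top$ is within $C\varepsilon_T$ of $rP_R$ and has $\|\cdot\|_\beta$-norm at most $C$. A second contour integral gives the claims for $\widehat P_R$. The same argument applies to $\widehat P_C$. ∎

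The next lemma constructs the group mean of a path (see Pennec and Arsigny 2013).

**Lemma 4.** *Let $\alpha:J\to\mathcal G$ be continuous with $\sigma=\sup\|\alpha-I\|\le c$. There is $z\in\mathfrak g$ with $\|z\|\le2\sigma$ such that $\eta=\log(e^z\alpha^{-1})$ takes values in $\mathfrak g$ and $\int_J\eta=0$.*

*Proof.* On the ball $\|z\|\le2\sigma$ of $\mathfrak g$, consider the continuous map $z\mapsto z-|J|^{-1}\int_J\log(e^z\alpha^{-1})$. It takes values in $\mathfrak g$ and equals $\bar\alpha-I+O(\sigma^2)$. It therefore maps the ball into itself, and Brouwer's theorem gives a fixed point. ∎

**Lemma 5 (Relative linearization error).** *Let $\eta:J\to\mathfrak g$ satisfy $\int_J\eta=0$ and $\|\eta\|_J\le\tau\le1$. Let $S$ be a bounded measurable function whose values are tuples of $d\times d$ matrices, and put $\Lambda=\Delta_J(S+\mathcal A_\eta S)$. Then*
$$[\mathcal A_\eta S]_J\le C\{\Delta_J(S)+\Lambda\},\qquad|\Delta_J(e^\eta\cdot S)-\Lambda|\le C\tau\{\Delta_J(S)+\Lambda\}.$$

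*Proof.* Since $\eta$ has mean zero, $\mathcal A_\eta S$ has the same average as $\mathcal A_\eta(S-\bar S)$. By (A.2), this average has $[\cdot]_J$-norm at most $C\tau\Delta_J(S)$. Also $\Delta_J(\mathcal A_\eta S)\le\Lambda+\Delta_J(S)$. Adding the two bounds proves the first claim.

By (A.1),
$$e^\eta\cdot S-S-\mathcal A_\eta S=(\Phi_\eta-\mathrm{Id})\mathcal A_\eta S .$$
By (A.2), the right side has $[\cdot]_J$-norm at most $C\tau[\mathcal A_\eta S]_J$. This proves the second claim. ∎

### A.3 Proof of Theorem 2

Fix $\ell_0$ and work on the event of Lemma 1, with $T$ large enough for Lemma 3. Constants $C'$ may depend also on $s,N,\ell_0$. Constants $C$ do not, so the choices of $s$ and $N$ below are independent of $\ell_0$. Splitting intervals gives $[Z-M]_{[0,1]}\le C'$. As $\ell_0$ is arbitrary, it suffices to prove the bounds with constants $C'$. Fix a piece $J=[a,a+1/N]$.

*Reduction to $d$ dimensions.* Put $\gamma=W\Xi$, a Kronecker product with $\|\gamma\|_\beta\le C$. Since $Q\gamma(a)=\widehat P(a)\Xi(a)$, Lemma 3 gives $\|\gamma(a)^{-1}\|\le C$. Hence $\nu=\gamma\gamma(a)^{-1}-I$ satisfies $\nu(a)=0$ and $\|\nu\|_J\le C/N$.

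Choose $N_0$ so that $\|\nu\|_J\le s$ and $\|\widehat P(u)-\widehat P(a)\|\le1/2$ on $J$. Then $\gamma(u)\in\mathcal G$, and the singular values of $W(u)$ lie in $[1/2,1]$.

*The iterates stay near the identity.* We claim that $g_j$ is $\mathcal G$-valued, with $g_j(a)=I$ and $\|g_j-I\|_J\le3s$. This holds for $j=0$. Assume it for $j$.

Apply Lemma 4 to $\alpha=g_j(I+\nu)$, obtaining $z$ and $\eta_j^*$. Then $\eta_j^*(a)=z$ and, in the norm $\|\cdot\|_J$,
$$\eta_j^*=z-(g_j-I)-\nu+O(s^2).$$
Therefore $\|\eta_j^*\|_J\le Cs$ and
$$\|g_j-I+\eta_j^*-\eta_j^*(a)\|_J\le s+Cs^2\le2s$$
for small $s$. So $\eta_j^*$ is feasible in (3.1). The feasible set is compact in the supremum norm by Arzelà–Ascoli, and the objective is continuous, so a minimizer exists. (Taking $\alpha=g_j$ shows that it also exists off our event.)

Every feasible $\eta$ has $\|\eta-\eta(a)\|_J\le5s$. As $\eta$ has mean zero, $\|\eta\|_J\le10s$. Thus
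$$g_{j+1}-I=g_j-I+\eta_j-\eta_j(a)+O(s^2)$$
has $\|\cdot\|_J$-norm at most $3s$. This proves the claim.

*The residual contracts.* Put $H_j=e^z\gamma(a)\in\mathcal G$, which is bounded and has a bounded inverse. By construction $e^{\eta_j^*}g_j\gamma=H_j$. So (A.2) gives
$$e^{\eta_j^*}\cdot S_j=H_j\cdot\Gamma+D_j,\qquad D_j=(e^{\eta^*_j}g_jW)\cdot(Z-M),\qquad[D_j]_J\le C'. \tag{A.5}$$
In particular $\Delta_J(e^{\eta_j^*}\cdot S_j)\le C'$.

Write $\Delta_j=\Delta_J(S_j)$, and let $\Lambda_j(\eta)$ be the objective in (3.1). Choose $s_0$ so that the factor $C\tau$ in Lemma 5 is at most $1/10$ for both $\eta_j$ and $\eta_j^*$. Applying the lemma to $\eta_j^*$ gives
$$\Lambda_j(\eta_j)\le\Lambda_j(\eta_j^*)\le C'+\Delta_j/9. \tag{A.6}$$
Applying it to $\eta_j$ gives
$$\Delta_J(e^{\eta_j}\cdot S_j)\le\tfrac{11}{10}\Lambda_j(\eta_j)+\tfrac1{10}\Delta_j\le C'+\Delta_j/4 .$$
The constant matrix $e^{-\eta_j(a)}$ enlarges this seminorm by a factor of at most $2$ for small $s$. Hence $\Delta_{j+1}\le\Delta_j/2+C'$, with $C'$ independent of $j$. Since $\Delta_0\le C'\sqrt T$, we obtain $\Delta_{j_T}\le C'$.

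*A bounded residual gives the rate.* Take $j=j_T$, and write $\eta^*,S,D,H_J$ for $\eta_j^*,S_j,D_j,H_j$. By (A.6) and the first part of Lemma 5, $[\mathcal A_{\eta^*}S]_J\le C'$. The operator $\mathcal A_{\eta^*}$ commutes with its exponential. Therefore (A.1) and (A.5) give the exact identities
$$S-H_J\cdot\Gamma=D-\Phi_{\eta^*}\mathcal A_{\eta^*}S,\qquad \mathcal A_{\eta^*}(H_J\cdot\Gamma)=e^{\eta^*}\cdot(\mathcal A_{\eta^*}S)-\mathcal A_{\eta^*}D .$$
By (A.2), both right sides have $[\cdot]_J$-norm at most $C'$. Averaging the first identity gives
$$\|\bar S-H_J\cdot\Gamma\|\le C'(T^{-1/2}+b). \tag{A.7}$$

The left side of the second identity is linear in $\eta^*$ with constant coefficients. Its integral over $\mathcal I$ is $\mathcal A_\xi(H_J\cdot\Gamma)$ with $\xi=\int_{\mathcal I}\eta^*\in\mathfrak g$. Moreover
$$\|\mathcal A_\xi(H_J\cdot\Gamma)\|=\|H_J\cdot\mathcal A_{H_J^{-1}\xi H_J}\Gamma\|\ge c\delta\|\xi\| .$$
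Hence $\delta[\eta^*]_J\le C'$.

Suppose $\delta^2T\ge1$. Rescale $J$ to $[0,1]$ and apply both parts of Lemma 2 to $\eta^*$. For every $h\in(0,1]$ this gives
$$\sup_J\|\eta^*\|\le C'\Big\{h^\beta+\frac{\omega(h)}{\delta h}\Big\}.$$
Since $\delta\le C$, we may use (A.3) with $x=\delta^2T$. It yields $\sup_J\|\eta^*\|\le C'\{\psi(\delta^2T)+b/\delta\}$. If instead $\delta^2T<1$, then $\rho_T\ge\psi(1)$. As $\eta^*$ is bounded, $\sup_J\|\eta^*\|\le C'\rho_T$ in both cases.

The row space of $g_jW$ is the range of $\widehat P$. Therefore
$$\widehat\Xi_Je^{-\eta^*}H_J=(g_jW)^+g_jW\Xi=\widehat P\Xi .$$
Also $\varepsilon_T\le C\rho_T$, because $\delta\le C$ and $\psi$ is decreasing with $\psi(CT)\ge c\psi(T)$. Lemma 3 now gives $\sup_J\|\widehat\Xi_JH_J-\Xi\|\le C'\rho_T$.

*Joining the pieces.* We have $\widehat\Xi_J(a)=Q$, so $\widehat\Xi$ is continuous. By induction over the $N$ pieces, $\widehat\Xi=\widehat\Xi_JG_J$ on $J$, where $G_J\in\mathcal G$ and $\|G_J\|+\|G_J^{-1}\|\le C'$. Thus $\|\widehat\Xi G_J^{-1}H_J-\Xi\|\le C'\rho_T$ on $J$.

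Evaluating at a common endpoint shows that the matrices $G_J^{-1}H_J$ of adjacent pieces differ by at most $C'\rho_T$. Let $H$ be the matrix $H_J$ of the first piece. The first assertion follows, and (A.7) is the second. ∎

### A.4 Proof of Theorem 3

Here constants may also depend on $K_0$. A positive definite block Toeplitz matrix $\mathbb T(\Gamma)$ is the covariance of $m+1$ consecutive values of a stable Gaussian VAR($m$), obtained from the Yule–Walker equations (Whittle 1963). Let $f_t$ be this process. Its coefficients are continuous on the compact set of admissible $\Gamma$, so Assumption 1 holds with uniform constants.

Choose $\xi=I\otimes A+B\otimes I$ with $\|\xi\|=1$, $\|\mathcal A_\xi\Gamma\|=\delta$ and $\|A\|+\|B\|\le C$. Fix $U$ ($p\times k$) and $V$ ($q\times r$) with orthonormal columns. For scalar functions $\theta$ with $\theta(0)=0$ and $\|\theta\|_\beta\le c$, define
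$$\Xi_\theta=(Ve^{\theta B})\otimes(Ue^{\theta A})=\Xi_0e^{\theta\xi}.$$
These paths satisfy Assumption 3 and have the same loading spaces. Writing $\theta_t=\theta(t/T)$, (A.1) gives, for $l\le m$,
$$\|e^{\theta_t\xi}\,\Gamma_l\,e^{\theta_{t-l}\xi^\top}-\Gamma_l\|\le C\{\delta\sup|\theta|+\operatorname{Lip}(\theta)/T\}. \tag{A.8}$$

*Separation.* Suppose $\check\Xi H$ and $\check\Xi H'$ are uniformly within $\mu\le1/2$ of $\Xi_\theta$ and $\Xi_{\theta'}$, respectively. Evaluating at $u=0$ gives $\|H^{-1}H'-I\|\le4\mu$. Hence $\sup\|\Xi_\theta-\Xi_{\theta'}\|\le C\mu$. So no $\check\Xi$ has loss below $c\sup|\theta-\theta'|$ for both paths.

*The term $\psi(\delta^2T)$.* Put $x=\delta^2T$ and $L=\lceil16\psi(x)^{-1/\beta}\rceil$. For a small $c_1>0$ let
$$\theta^{(i)}(u)=c_1L^{-\beta}\varphi(Lu-i+1),\qquad i=1,\dots,L .$$
These functions have disjoint supports and are separated by $cc_1\psi(x)$. Let $\mathbb P_i$ be the law of the data with path $\Xi_{\theta^{(i)}}$ and no noise. Let $\mathbb P_0$ correspond to $\theta=0$.

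The data are equivalent to the vectors $\Xi_0^\top y_t$, which are Markov of order $m$ under each law. By the chain rule, the Kullback–Leibler divergence is at most the sum of the divergences of all blocks of $m+1$ consecutive observations. At most $T/L+m+1$ blocks are affected. For small $c_1$, the divergence between two such Gaussian blocks is at most $C$ times the square of the bound (A.8). Therefore
$$\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le Cc_1^2(T/L+1)(\delta^2L^{-2\beta}+T^{-2})\le Cc_1^2\log(e+x)\le\tfrac14\log L$$
for small $c_1$.

By Fano's inequality, any rule for selecting $i$ has average error probability at least $1-(\frac14\log L+\log2)/\log L\ge1/2$. With the separation above, this proves the lower bound $c\psi(\delta^2T)$. That bound is at least $c\rho_T$ if $\delta^2T<1$ or $b\le T^{-1/2}$.

*The term $b/\delta$.* Now let $\delta^2T\ge1$, so that $1/T\le\delta$. Take $\theta=c_1\min(1,b/\delta)\varphi$. The same data can be written in two ways:
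$$y_t=\Xi_0f_t=\Xi_\theta(t/T)f_t',\qquad f_t'=e^{-\theta_t\xi}f_t .$$
By (A.8), $f_t'$ satisfies Assumption 2(a) for small $c_1$. It also satisfies Assumption 1. By separation, under one of the two models the loss is at least $c\min(1,b/\delta)$ with probability at least $1/2$.

When $m=0$, the factors can instead be i.i.d. $N(0,\Gamma_0)$ in both models. Add independent Gaussian noise $\Xi_0v_t$. Give $v_t$ covariance $bI$ in the first model and $bI+\Gamma_0-e^{\theta_t\xi}\Gamma_0e^{\theta_t\xi^\top}$ in the second. By (A.8), the latter lies between $0$ and $2bI$. The data again have the same law under both models.

The larger of the two lower bounds is at least $c\rho_T$. ∎

### A.5 Proof of Theorem 4

Work on the event used in Section A.3. There $\widehat\Xi^+$ is continuous and equals $G_J^{-1}g_{j_T}W$ on $J$. It is therefore bounded and Lipschitz, with constants $C'$.

Put $\gamma=\widehat\Xi^+\Xi$, a Kronecker product. Section A.3 gives $\sup\|\gamma-H\|\le C'\rho_T$. Also
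$$\widehat\Xi^+-H\Xi^+=(\gamma-H)\Xi^++\widehat\Xi^+\widehat P(I-P), \tag{A.9}$$
which is uniformly at most $C'\rho_T$.

Let a subscript $t$ on a path denote its value at $t/T$. Then $\Xi_t^+y_t=f_t+v_t$, where $v_t=\Xi_t^+e_t$ and $\mathbb E\|v_t\|^2\le Cb$. Together with (A.9), this proves the first claim.

Now assume $\sqrt T(\rho_T^2+b)\to0$. Apply Lemma 4 to $\gamma H^{-1}$ on $[0,1]$. This gives $\gamma=e^{-\eta}H_*$, with $H_*\in\mathcal G$, $\int_0^1\eta=0$ and $\sup\|\eta\|+\|H_*-H\|\le C'\rho_T$. Define the linear maps
$$\mathcal T_tX=\widehat\Xi_t^+X(\widehat\Xi_{t-l}^+)^\top-H_*\Xi_t^+X(H_*\Xi_{t-l}^+)^\top .$$
By (A.9), $\|\mathcal T_t\|\le C'\rho_T$. Also $\|\mathcal T_{t+1}-\mathcal T_t\|\le C'/T$. We show that
$$T^{-1}\sum_t\mathcal T_t(y_ty_{t-l}^\top)=o_p(T^{-1/2}). \tag{A.10}$$

The means $\mathbb Ey_ty_{t-l}^\top$ contribute
$$\int_0^1\gamma\Gamma_l\gamma^\top-H_*\Gamma_lH_*^\top+O(b+1/T)=O(\rho_T^2+b+1/T),$$
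because the term linear in $\eta$ integrates to zero.

For the centered products, divide the dates into blocks of length $L=\lceil\rho_TT\rceil$, the last possibly shorter. Let $U_t$ be the sum of the centered products from the start of the block up to $t$. By the argument for (A.4), $\mathbb E\|U_t\|\le C\sqrt L$. Summation by parts within blocks bounds their contribution by
$$\frac{C'}T\Big(\rho_T\sum_{t\text{ ending a block}}\|U_t\|+\frac1T\sum_t\|U_t\|\Big)=O_p(\sqrt L/T)=o_p(T^{-1/2}).$$
The summation by parts is pathwise, so the dependence of $\mathcal T_t$ on the data is harmless. This proves (A.10).

By (A.10), we may replace $\widehat f_t$ by $H_*(f_t+v_t)$ in the sample autocovariance. The average of $v_tv_{t-l}^\top$ is $O_p(b)$.

The products $f_tv_{t-l}^\top$ are centered and obey the covariance bound (A.4), by the same argument. Their second moments tend to zero uniformly, since $\|v_t\|_{L^4}\le\|v_t\|_{L^2}^{1/3}\|v_t\|_{L^8}^{2/3}\le Cb^{1/6}$. Dominated convergence gives $\mathbb E\|T^{-1/2}\sum_tf_tv_{t-l}^\top\|^2\to0$. The products $v_tf_{t-l}^\top$ are handled in the same way. ∎
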